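# A Short Proof of Horizon-Free Reward-Free Exploration for Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit reward-free reinforcement learning (RL) in $d$-dimensional linear mixture Markov decision processes (MDPs) with total reward at most $1$. Zhang, Zhang and Gu (2023) showed that, after $K$ exploration episodes, their algorithm HF-UCRL-RFE++ is $\tilde O(d/\sqrt K+d^2/K)$-optimal for every reward function. Their analysis solves a coupled recursion among six families of high-order quantities. We give a short proof for the same algorithm. It rests on an inequality about a single episode: the squared planning error is at most $\tilde O(d)$ times the expected information gained in that episode. Summing over episodes gives $\tilde O(d/\sqrt K)$. The proof is self-contained, including the concentration inequality behind the confidence sets.

## 1 Introduction

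A reward-free agent explores an MDP before it is told the task. It must then return a good policy for any reward, without further interaction (Jin et al., 2020). For linear mixture MDPs with total reward at most $1$, Zhang, Zhang and Gu (2023), henceforth ZZG, showed that $\tilde O(d^2\varepsilon^{-2})$ episodes suffice for accuracy $\varepsilon$. The horizon $H$ enters only through logarithms, and they gave a matching lower bound.

Their algorithm regresses on the powers $1,2,4,\dots,2^{M-1}$ of two sequences of value functions. For each sequence and each power, their proof tracks a sum of bonuses, a sum of variances and a martingale. These are bounded in terms of one another, and the resulting system is solved with an imported recursion lemma. This leads to the following question:

<p align="center"><i>Can the horizon-free guarantee be proved one episode at a time, without this system?</i></p>

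We show that it can. Our contributions are as follows.

- We bound the squared uncertainty of the exploration policy by the expected information gain of one episode (Lemma 6.3). The proof stops the episode when its bonuses add up to $1$. It then applies Cauchy–Schwarz to the single regression with the largest rescaled bonus.
- We deduce the main theorem of ZZG, for their algorithm and parameters, by telescoping log-determinants. The term $d^2/K$ does not arise, and $M\ge1+\log_4H$ levels suffice.
- We prove the required Bernstein-type inequality with one supermartingale, so no lemma is imported from the RL or bandit literature.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. The projection of $x\in\mathbb R$ onto $[0,1]$ is $[x]_{[0,1]}$. The symbol $\tilde O$ hides factors polylogarithmic in $d,H,K,1/\delta,1/\varepsilon$ and the norm bound $B$ below.

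## 2 Related Work

**RL with linear function approximation.** Value-targeted regression for linear mixture MDPs is due to Jia et al. (2020) and Ayoub et al. (2020). Zhou et al. (2021) added variance weights. Zhou and Gu (2022) introduced the high-order moment estimator (HOME) that ZZG use. Our Lemma B.1 is a variant of their Theorem 4.3. Its proof tracks the same quadratic form as Dani et al. (2008) and Zhou et al. (2021), but keeps the negative term in its increment, as in classical least-squares analysis (Lai and Wei, 1982). See Akhavan et al. (2025) for another inequality of this type. The log-determinant potential is standard (Abbasi-Yadkori et al., 2011).

**Reward-free RL.** Chen et al. (2022) introduced the trajectory uncertainty and the nested confidence sets on which ZZG build. Our Lemma 6.2 is the simulation argument of these two papers, applied at every episode instead of only the last. We are not aware of another proof of the theorem of ZZG. Table 1 compares their proof with ours.

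**Horizon-free RL.** The recursion over moments was used for tabular MDPs by Zhang et al. (2021). It recurs in Kim et al. (2022), Zhou and Gu (2022), Ji et al. (2023) and Huang et al. (2023). Wang et al. (2024) avoid variance weights by using maximum likelihood, but they treat a different algorithm with known rewards, and their bounds involve a bracketing number.

Several ingredients of Lemma 6.3 are known. The inequality $\mathrm{Var}(X^2)\le4\mathrm{Var}(X)$ for $X\in[0,1]$ was used by Chen et al. (2021), and Zhao et al. (2026) apply it to second-moment regression in linear MDPs. The total variance calculation is standard (Azar et al., 2017). Foster et al. (2024) use a stopping time to remove horizon dependence in imitation learning. Bounding a squared error by an information gain follows Russo and Van Roy (2016). What we add is the one-episode inequality itself and the choice of a single dominant regression that proves it.

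*Table 1: Comparison of the two proofs.*

| Step | ZZG | This paper |
|---|---|---|
| Higher moments | Six coupled families and a recursion lemma | One maximum |
| Martingale bounds, beyond the confidence sets | $2M$ Freedman-type bounds | One Chernoff bound |
| Change of covariance within an episode | Determinant indicators and a count of bad episodes | $\det(I+A)\ge1+\operatorname{tr}A$ |
| Passing to the last episode | Monotonicity of the uncertainty | Nestedness of the confidence sets |
| Self-normalized concentration | Cited | Proved |

## 3 Preliminaries

An episodic MDP has a countable state space $\mathcal S$, an action space $\mathcal A$, a horizon $H$, a fixed initial state $s_1$ and a time-homogeneous kernel $\mathbb P$. A policy is a sequence of maps $\pi_h:\mathcal S\to\mathcal A$. For $f:\mathcal S\to[0,1]$, let $[\mathbb Pf](s,a)$ and $[\mathbb Vf](s,a)$ be the mean and variance of $f(s')$ for $s'\sim\mathbb P(\cdot|s,a)$.

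**Definition 3.1 (Linear mixture MDP).** The kernel is $\mathbb P(s'|s,a)=\langle\phi(s'|s,a),\theta^*\rangle$, where $\phi$ is known and $\theta^*\in\mathbb R^d$ is unknown, with $\|\theta^*\|_2\le B$. For every $f:\mathcal S\to[0,1]$, the vector $\phi_f(s,a)=\sum_{s'}\phi(s'|s,a)f(s')$ has Euclidean norm at most $1$. In particular, $\mathbb Pf=\langle\phi_f,\theta^*\rangle$.

**Assumption 3.2 (Bounded total reward).** Rewards belong to the class $\mathcal R$ of sequences $r_h:\mathcal S\times\mathcal A\to[0,1]$ with $\sum_{h=1}^Hr_h(s_h,a_h)\le1$ along every trajectory.

For a parameter $\theta$, set $V_{H+1}=0$ and, with $a=\pi_h(s)$,
$$V_h(s;\theta,\pi,r)=\big[r_h(s,a)+\langle\phi_{V_{h+1}(\cdot;\theta,\pi,r)}(s,a),\theta\rangle\big]_{[0,1]}.$$
If $\theta$ defines a transition kernel, the projection is inactive and this is the usual value function. The optimal value is $V_1^*(s_1;r)=\sup_\pi V_1(s_1;\theta^*,\pi,r)$.

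## 4 Algorithm

We restate HF-UCRL-RFE++. Its parameters are $\lambda,\alpha,\gamma>0$, an integer $M$, and radii $\beta_1,\dots,\beta_K$, with $\beta=\beta_K$. It maintains value functions $V_{k,h}$ and uncertainty functions $U_{k,h}$, which ZZG call $\tilde V_{k,h}$ and $\hat V_{k,h}$.

There is one regression for each $F\in\{V,U\}$ and each level $m\in\{0,\dots,M-1\}$. At the start of episode $k$, this regression has an estimate $\theta^F_{k,m}$ and a covariance matrix $\Sigma^F_{k,m}$, defined below.

**Confidence sets.** Starting from a set $\mathcal C_0$ that contains $\theta^*$, let
$$\mathcal C_k=\mathcal C_{k-1}\cap\big\{\theta:\|\theta-\theta^F_{k,m}\|_{\Sigma^F_{k,m}}\le\beta_k\text{ for all }F,m\big\}.$$

**Exploration.** Given $(\theta,\pi,r)$, set $U_{k,H+1}=0$ and
$$U_{k,h}(s;\theta,\pi,r)=\Big[\min\big\{1,\beta\|\phi_{V_{h+1}}\|_{(\Sigma^V_{k,0})^{-1}}\big\}+2\beta\|\phi_{U_{k,h+1}}\|_{(\Sigma^U_{k,0})^{-1}}+\langle\phi_{U_{k,h+1}},\theta\rangle\Big]_{[0,1]}.$$
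On the right, features are evaluated at $(s,\pi_h(s))$ and both functions have arguments $(\theta,\pi,r)$. An oracle returns
$$(\theta_k,\pi_k,r_k)\in\operatorname*{argmax}_{\theta\in\mathcal C_k,\ \pi,\ r\in\mathcal R}U_{k,1}(s_1;\theta,\pi,r),$$
or an arbitrary triple if $\mathcal C_k$ is empty. Let $V_{k,h}$ and $U_{k,h}$ denote the two functions at this triple. The agent runs $\pi_k$ and observes $s^k_1,a^k_1,\dots,s^k_{H+1}$.

**High-order moment estimation.** Fix $F$ and omit it from superscripts. Let $\phi_{k,h,m}=\phi_{F_{k,h+1}^{2^m}}(s^k_h,a^k_h)$. With pairs $(k,h)$ in chronological order, define
$$\Sigma_{k,h,m}=\lambda I+\sum_{(j,i)<(k,h)}\frac{\phi_{j,i,m}\phi_{j,i,m}^\top}{\sigma_{j,i,m}^2},\qquad\Sigma_{k,m}=\Sigma_{k,1,m},$$
$$\theta_{k,m}=\Sigma_{k,m}^{-1}\sum_{j<k}\sum_{i=1}^H\frac{\phi_{j,i,m}\,F^{2^m}_{j,i+1}(s^j_{i+1})}{\sigma_{j,i,m}^2}.$$
The weights are
$$\sigma_{k,h,m}^2=\max\big\{\alpha^2,\ \gamma^2\|\phi_{k,h,m}\|_{\Sigma_{k,h,m}^{-1}},\ \bar v_{k,h,m}\big\}.$$
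Here $\bar v_{k,h,M-1}=1$, and for $m<M-1$,
$$\bar v_{k,h,m}=[\langle\phi_{k,h,m+1},\theta_{k,m+1}\rangle]_{[0,1]}-[\langle\phi_{k,h,m},\theta_{k,m}\rangle]_{[0,1]}^2+E_{k,h,m},$$
$$E_{k,h,m}=\big[2\beta_k\|\phi_{k,h,m}\|_{\Sigma_{k,m}^{-1}}\big]_{[0,1]}+\big[\beta_k\|\phi_{k,h,m+1}\|_{\Sigma_{k,m+1}^{-1}}\big]_{[0,1]}.$$

**Planning.** Given $r$, the algorithm returns $\hat\pi_r\in\operatorname{argmax}_\pi V_1(s_1;\theta_K,\pi,r)$.

**Remark 4.1.** We index as ZZG do in their proofs: the bonus at stage $h$ uses $V_{h+1}$, and the ellipsoids of index $k$ constrain $\theta_k$. Their proofs also take all value functions to lie in $[0,1]$. This is automatic if $\mathcal C_0$ is the set of valid kernels, as in Chen et al. (2022). If $\mathcal C_0=\mathbb R^d$, the projections enforce it. Our proof covers both choices.

## 5 Main Results

**Theorem 5.1.** Let $\delta\in(0,1)$, $\alpha=H^{-1/2}$, $\gamma=d^{-1/4}$ and $\lambda=d/B^2$. Put $\eta_k=\log(1+kH^2/(d\lambda))$. Suppose that $4^{M-1}\ge H$ and that, for all $k\in[K]$,
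$$\beta\ge\beta_k\ge\sqrt{2d\eta_k}+3\sqrt d\,\log(8Mk^2/\delta)+\sqrt d.\tag{1}$$
Then with probability at least $1-\delta$, simultaneously for all $r\in\mathcal R$,
$$V_1^*(s_1;r)-V_1(s_1;\theta^*,\hat\pi_r,r)\le700\sqrt{\frac{(\beta^2+M)\,d\eta_K+\log(2/\delta)}{K}}.$$

The main theorem of ZZG (their Theorem 5.1) follows by inserting their parameters.

**Corollary 5.2.** Take $\alpha,\gamma,\lambda$ as above, $M=\lceil\log_2(7KH)\rceil$, and
$$\beta_k=12\sqrt{d\eta_k\tau_k}+30\tau_k/\gamma^2+\sqrt\lambda B,\qquad\tau_k=\log\big(32(\log_+(\gamma^2/\alpha)+1)k^2H^2/\delta\big).$$
Let $\delta'=\delta\max\{1,2^{-47}M\}$. With probability at least $1-\delta'$, the policy $\hat\pi_r$ is $\tilde O(d/\sqrt K)$-optimal for every $r\in\mathcal R$. Hence $\tilde O(d^2\varepsilon^{-2})$ episodes suffice for accuracy $\varepsilon$.

*Proof.* We have $\tau_k\ge1$ and $8Mk^2/\delta'\le2^{50}k^2/\delta\le e^{10\tau_k}$. So (1) holds with $\delta'$ in place of $\delta$. Also $\beta^2+M=\tilde O(d)$. ∎

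**Remark 5.3.** ZZG write $1-\delta$ in their main text. Their appendix restates and proves the theorem, for these radii, with probability $1-4M\delta$. Our $\delta'$ is always below $4M\delta$, and it equals $\delta$ unless $\log_2(7KH)>2^{47}$. The positive part $\log_+$ is needed for their $\tau_k$ to be defined when $d$ is much larger than $H$.

**Remark 5.4.** If the total reward is at most $H$, dividing rewards by $H$ gives the sample complexity $\tilde O(H^2d^2\varepsilon^{-2})$. The lower bound of ZZG is a separate result, which we do not reprove.

## 6 Proof of Theorem 5.1

We use three lemmas, proved in Appendix A. The first says that the confidence sets are valid.

**Lemma 6.1.** With probability at least $1-\delta/2$, we have $\theta^*\in\mathcal C_K$.

The second bounds the final planning error by the uncertainty of any episode.

**Lemma 6.2.** If $\theta^*\in\mathcal C_K$, then for all $r\in\mathcal R$ and $k\in[K]$,
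$$V_1^*(s_1;r)-V_1(s_1;\theta^*,\hat\pi_r,r)\le4U_{k,1}(s_1).$$

The third is the main step. We measure the information gained in episode $k$ by
$$W^F_{k,m}=\sum_{h=1}^H\big\|\phi^F_{k,h,m}/\sigma^F_{k,h,m}\big\|^2_{(\Sigma^F_{k,m})^{-1}},\qquad G_k=\min\Big\{1,\ \max_{F,m}4^{-m}\beta^2W^F_{k,m}\Big\}.$$
Let $\mathbb E_k$ be the expectation given the first $k-1$ episodes and $(\theta_k,\pi_k,r_k)$.

**Lemma 6.3.** If $\theta^*\in\mathcal C_k$, then $U_{k,1}(s_1)\le48\sqrt{\mathbb E_kG_k}$.

*Proof of Theorem 5.1.* Every weighted feature $\phi/\sigma$ has squared norm at most $\alpha^{-2}=H$. The AM–GM inequality for eigenvalues therefore gives
$$\log\det(\Sigma^F_{k+1,m}/\lambda)\le d\eta_k.\tag{2}$$
Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$,
$$\min\{1,W^F_{k,m}\}\le2\log(1+W^F_{k,m})\le2\log\frac{\det\Sigma^F_{k+1,m}}{\det\Sigma^F_{k,m}}.$$
The right side telescopes in $k$, so
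$$\sum_kG_k\le\sum_{F,m}(1+4^{-m}\beta^2)\sum_k\min\{1,W^F_{k,m}\}\le6(\beta^2+M)\,d\eta_K.$$

Next, $e^{-x}\le1-x/2$ on $[0,1]$, so $\mathbb E_ke^{-G_k}\le e^{-\mathbb E_kG_k/2}$. Thus $\exp\big(\sum_k(\frac12\mathbb E_kG_k-G_k)\big)$ has mean at most $1$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_k\mathbb E_kG_k\le2\sum_kG_k+2\log(2/\delta).$$

Suppose that this event and the event of Lemma 6.1 both occur. Then $\theta^*$ lies in every $\mathcal C_k$. By Lemmas 6.2 and 6.3, the suboptimality $\Delta_r$ of $\hat\pi_r$ satisfies, for every $r$,
$$K\Delta_r^2\le192^2\sum_k\mathbb E_kG_k\le192^2\big(12(\beta^2+M)\,d\eta_K+2\log(2/\delta)\big).$$
The theorem follows because $192\sqrt{12}<700$. ∎

## 7 Conclusion

The guarantee of HF-UCRL-RFE++ follows from an inequality about one episode and a telescoping sum. Until the bonuses of an episode add up to $1$, its expected total variance is bounded by a constant. The moment hierarchy then needs attention only at the level with the largest rescaled bonus. The remaining dependence on $H$ is logarithmic and enters only through $\eta_K$, $M$ and $\beta$.

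## Appendix A: Proofs of the Lemmas in Section 6

We first record two consequences of $\theta^*\in\mathcal C_k$. By the triangle inequality and Cauchy–Schwarz, for all $\theta\in\mathcal C_k$, $x\in\mathbb R^d$ and $F\in\{V,U\}$,
$$|\langle x,\theta-\theta^*\rangle|\le2\beta\|x\|_{(\Sigma^F_{k,0})^{-1}}.\tag{3}$$
Also, for either $F$ and $m<M-1$,
$$0\le\bar v_{k,h,m}-[\mathbb VF^{2^m}_{k,h+1}](s^k_h,a^k_h)\le2E_{k,h,m}.\tag{4}$$
Indeed, the projected estimate at any level $j$ differs from the true moment by at most $\beta_k\|\phi_{k,h,j}\|_{\Sigma_{k,j}^{-1}}$. Both numbers lie in $[0,1]$, where squaring is $2$-Lipschitz. So the first two terms of $\bar v_{k,h,m}$ estimate the variance to within $E_{k,h,m}$.

### A.1 Proof of Lemma 6.1

Fix $(F,m)$. For each step $t=(k,h)$, put
$$x_t=\frac{\phi_{k,h,m}}{\sigma_{k,h,m}},\qquad\xi_t=\mathbf 1\{\theta^*\in\mathcal C_k\}\,\frac{F^{2^m}_{k,h+1}(s^k_{h+1})-\langle\phi_{k,h,m},\theta^*\rangle}{\sigma_{k,h,m}}.$$
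The indicator, the feature and the weight are determined before $s^k_{h+1}$ is drawn. So $\xi_t$ has conditional mean zero. Its conditional variance is at most $1$, by (4) or by $\bar v_{k,h,M-1}=1$. The second term in the weight gives $|\xi_t|\,\|x_t\|_{\Sigma_{k,h,m}^{-1}}\le\gamma^{-2}=\sqrt d$.

Let $N_k$ be the sum of $\xi_tx_t$ over the first $k-1$ episodes. Apply Lemma B.1 with $c=\sqrt d$, $\ell=\log(8Mk^2/\delta)$ and $D=d\eta_k$, as permitted by (2). Together with (1), it gives
$$\|N_k\|_{\Sigma_{k,m}^{-1}}\le\beta_k-\sqrt d\qquad\text{for all }k,F,m,$$
except with probability $2M\sum_k\delta/(8Mk^2)\le\delta/2$.

On this event we induct on $k$, starting from $\theta^*\in\mathcal C_0$. If $\theta^*\in\mathcal C_{k-1}$, every indicator in $N_k$ equals $1$. Hence $\theta_{k,m}-\theta^*=\Sigma_{k,m}^{-1}(N_k-\lambda\theta^*)$, and
$$\|\theta_{k,m}-\theta^*\|_{\Sigma_{k,m}}\le\beta_k-\sqrt d+\sqrt\lambda B=\beta_k.$$
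This holds for all $(F,m)$, so $\theta^*\in\mathcal C_k$. ∎

### A.2 Proof of Lemma 6.2

The sets are nested, so $\theta_K$ and $\theta^*$ both lie in $\mathcal C_k$. Fix $\pi$ and $r$, and abbreviate
$$V_h=V_h(\cdot;\theta_K,\pi,r),\qquad U_h=U_{k,h}(\cdot;\theta_K,\pi,r),\qquad D_h=|V_h-V_h(\cdot;\theta^*,\pi,r)|.$$
Let $u_h=\beta\|\phi_{V_{h+1}}\|_{(\Sigma^V_{k,0})^{-1}}$. The projection is monotone and $1$-Lipschitz, so (3) gives, at every $(s,\pi_h(s))$,
$$D_h\le\min\{1,\,2u_h+\mathbb PD_{h+1}\},\qquad U_h\ge\min\{1,\,u_h+\mathbb PU_{h+1}\}.$$
Backward induction yields $D_h\le2U_h$.

The triple $(\theta_K,\pi,r)$ was feasible for the oracle in episode $k$. Therefore $D_1(s_1)\le2U_{k,1}(s_1)$ for every $\pi$. Since $\hat\pi_r$ is optimal under $\theta_K$, its suboptimality under $\theta^*$ is at most twice this bound. ∎

### A.3 Proof of Lemma 6.3

We work under $\mathbb E_k$ and drop the index $k$, except on covariance matrices. Write $r_h=r_{k,h}(s_h,a_h)$, and define
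$$b^F_{h,m}=\beta\|\phi^F_{h,m}\|_{(\Sigma^F_{k,m})^{-1}},\qquad e_h=2b^V_{h,0}+4b^U_{h,0},\qquad v^F_h=[\mathbb VF_{h+1}](s_h,a_h),$$
with $b^F_{h,M}=0$. By (3) and the definitions of $V$ and $U$,
$$V_h(s_h)-[\mathbb PV_{h+1}](s_h,a_h)\le r_h+e_h,\qquad U_h(s_h)-[\mathbb PU_{h+1}](s_h,a_h)\le e_h.\tag{5}$$

**Step 1: stop the episode.** Let $T$ be the first $h$ with $e_1+\dots+e_h\ge1$, or $T=H$ if there is none. Put
$$Y=\min\Big\{1,\sum_{h\le T}e_h\Big\},\qquad S=\sum_{h\le T}(v^V_h+v^U_h).$$
We claim that
$$U_1(s_1)\le2\,\mathbb EY,\qquad\mathbb ES\le12.\tag{6}$$
The event $\{h<T\}$ is determined by $s_1,\dots,s_h$. So for any bounded functions $f_h$,
$$\mathbb E\sum_{h<T}\big(f_h(s_h)-[\mathbb Pf_{h+1}](s_h,a_h)\big)=f_1(s_1)-\mathbb Ef_T(s_T).\tag{7}$$

Take $f=U$. By (5), the sum on the left is at most $\sum_{h<T}e_h\le Y$. Also $U_T(s_T)\le Y$. This is clear if $Y=1$, and otherwise $T=H$ and $U_H(s_H)\le e_H\le Y$. The first claim follows.

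For the second claim, use (5) and $x^2-y^2\le2\max\{x-y,0\}$ on $[0,1]$ to get
$$v^F_h\le[\mathbb PF^2_{h+1}](s_h,a_h)-F_h^2(s_h)+2(r_h+e_h).$$
Both $\sum_{h<T}r_h$ and $\sum_{h<T}e_h$ are at most $1$. So (7) with $f=F^2$ gives $\mathbb E\sum_{h<T}v^F_h\le5$. Adding $v_T^F\le1$ and summing over the two choices of $F$ proves (6).

**Step 2: choose the dominant regression.** For all $F,h,m$,
$$(\sigma^F_{h,m})^2\le4^m(v^F_h+1/H)+5b^F_{h,m}+2b^F_{h,m+1}.\tag{8}$$
To check this, consider the three terms in the weight.

- The first is $\alpha^2=1/H$.
- The second is at most $b^F_{h,m}$, because $\gamma^2\le1\le\beta$ and $\Sigma^F_{k,h,m}\succeq\Sigma^F_{k,m}$.
- For $m<M-1$, the third is at most $4^mv^F_h+4b^F_{h,m}+2b^F_{h,m+1}$ by (4). Here we use that $x\mapsto x^{2^m}$ is $2^m$-Lipschitz on $[0,1]$, so it multiplies variances by at most $4^m$.

For $m=M-1$, the maximum of the first and third terms is $1\le4^m/H$. So (8) holds there too.

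Now fix a trajectory, and choose $(F,m)$ attaining
$$Z=\max_{F,m}\ 4^{-m}\sum_{h\le T}b^F_{h,m}.$$
The bonuses at level $m$ sum to $4^mZ$, and those at level $m+1$ sum to at most $4^{m+1}Z$. By Cauchy–Schwarz and (8),
$$(4^mZ)^2\le\beta^2W^F_m\sum_{h\le T}(\sigma^F_{h,m})^2\le\beta^2W^F_m\cdot4^m(1+S+13Z).$$
That is,
$$\frac{Z^2}{1+S+13Z}\le4^{-m}\beta^2W^F_m.$$
The left side is increasing in $Z$, and $Z\ge Y/6$ by the definition of $e_h$. Substituting $Y/6$ for $Z$ and using $Y\le1$ gives $Y^2/(36(4+S))\le4^{-m}\beta^2W^F_m$. This ratio is also at most $1$. Hence, on every trajectory,
$$Y^2\le36(4+S)\,G.\tag{9}$$

**Step 3: take expectations.** By (6), (9) and Cauchy–Schwarz,
$$U_1(s_1)\le2\,\mathbb EY\le12\sqrt{\mathbb E[4+S]\;\mathbb EG}\le48\sqrt{\mathbb EG}.\qquad∎$$

## Appendix B: Auxiliary Lemma

**Lemma B.1.** Let $(\mathcal F_t)$ be a filtration. Let $x_t\in\mathbb R^d$ be $\mathcal F_{t-1}$-measurable and $\xi_t\in\mathbb R$ be $\mathcal F_t$-measurable. Put $\Lambda_t=\lambda I+\sum_{i\le t}x_ix_i^\top$. Fix $n\ge0$, $D\ge0$ and $c,\ell\ge1$. Suppose that almost surely $\log\det(\Lambda_n/\lambda)\le D$ and, for all $t\le n$,
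$$\mathbb E[\xi_t|\mathcal F_{t-1}]=0,\qquad\mathbb E[\xi_t^2|\mathcal F_{t-1}]\le1,\qquad|\xi_t|\,\|x_t\|_{\Lambda_{t-1}^{-1}}\le c.$$
Then with probability at least $1-e^{-\ell}$,
$$\Big\|\sum_{t\le n}\xi_tx_t\Big\|_{\Lambda_n^{-1}}\le\rho:=\sqrt{2D}+3c\ell.$$

*Proof.* Let $Q_t=\|\sum_{i\le t}\xi_ix_i\|^2_{\Lambda_t^{-1}}$ and $L_t=\log\det(\Lambda_t/\lambda)$. Set $\nu=1/(3c\rho)$, so that $9c^2\nu\le1$. At step $t$, write
$$w=\|x_t\|_{\Lambda_{t-1}^{-1}},\qquad q=1+w^2,\qquad g=x_t^\top\Lambda_{t-1}^{-1}\sum_{i<t}\xi_ix_i.$$
The rank-one update formulas for the determinant and the inverse give $L_t-L_{t-1}=\log q\ge w^2/q$ and
$$Q_t-Q_{t-1}=X-\frac{g^2}{q},\qquad\text{where }X=\frac{2\xi_tg+\xi_t^2w^2}{q}.$$

Suppose $Q_{t-1}\le\rho^2$. Then $|g|\le w\rho$, so $|X|\le2c\rho+c^2\le1/\nu$. Conditionally on $\mathcal F_{t-1}$,
$$\mathbb EX\le\frac{w^2}{q},\qquad\nu\,\mathbb EX^2\le\nu\,\frac{8g^2+2c^2w^2}{q}\le\frac{g^2+w^2}{q}.$$
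Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{\nu X}\le\exp(\nu(g^2+2w^2)/q)$. The terms in $g^2$ cancel, leaving
$$\mathbb E\big[e^{\nu(Q_t-Q_{t-1})}\,\big|\,\mathcal F_{t-1}\big]\le e^{2\nu(L_t-L_{t-1})}.$$

As $L_t$ is $\mathcal F_{t-1}$-measurable, the process $\exp(\nu(Q_t-2L_t))$, stopped when $Q_t$ first exceeds $\rho^2$, is a supermartingale starting at $1$. If it stops by time $n$, its value is at least $\exp(\nu(\rho^2-2D))$. This is at least $e^\ell$, because $\rho^2-2D\ge\rho(\rho-\sqrt{2D})=3c\rho\ell$. Markov's inequality completes the proof. ∎
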